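# A Single Positive Off-Diagonal Entry Can Make the Incremental Linear Complementarity Problem Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the incremental form of the parametric linear complementarity problem $w=Mz+q+\lambda p\ge 0$, with $q\ge0$, the vector $z$ starts at $0$, never decreases, and increases only in coordinates where $w$ vanishes. For Minkowski matrices, Cottle's isotonicity theorem makes this problem solvable in polynomial time. We show that tractability is lost with the first positive off-diagonal entry. For matrices with exactly one such entry that lie within a fixed distance $\varepsilon\in(0,1/3]$ of the identity, deciding whether $z_n(1)>0$ is EXPTIME-complete. For symmetric positive definite matrices with exactly one pair of such entries, and $q>0$, distinguishing $z_n(1)=0$ from $z_n(1)\ge1$ is PSPACE-complete. The data are rational and written in binary.

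**Key Words.** Parametric linear complementarity problem, isotone solutions, Minkowski matrices, local unloading, Skorokhod problem, computational complexity.

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ be a P-matrix (all principal minors are positive), and let $q,p\in\mathbb R^n$ with $q\ge0$. For each $\lambda\ge0$, the system

$$w=Mz+q+\lambda p,\qquad w\ge0,\quad z\ge0,\quad w^Tz=0 \tag{1}$$

has a unique solution $z(\lambda)$. Maier (Ref. 1) asked when $z(\lambda)$ is isotone, that is, nondecreasing in every coordinate. Cottle (Ref. 2) showed that this holds for all $q\ge0$ and all $p$ iff $M$ is a Minkowski matrix, a P-matrix with no positive off-diagonal entry. Kaneko (Ref. 3) and Danao (Ref. 4) went beyond P-matrices. In the singular case found by Danao, as in Cottle's case, one positive off-diagonal entry destroys isotonicity for some $q$ and $p$.

The question matters because (1) is a substitute for another problem. In an elastoplastic structure (Ref. 5), $\lambda$ is the load factor, $z_i$ is the plastic flow in the $i$th yield mode, and $w_i$ is the remaining strength of that mode. Plastic flow cannot be undone. The actual response is therefore a continuous function $z$, with $z(0)=0$, such that

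$$\begin{aligned}&w(\lambda)=Mz(\lambda)+q+\lambda p\ge0,\\ &z_i\text{ is nondecreasing, and is constant on every interval on which }w_i>0.\end{aligned} \tag{2}$$

We call (2) the *incremental problem* and denote it by $\mathrm{IP}(q,p,M)$. The following link between (1) and (2) is well known.

**Theorem 1.1.** The solution of (1) solves (2) iff it is isotone.

*Proof.* Necessity is part of (2). Conversely, the solution of (1) is continuous, it vanishes at $\lambda=0$ because $q\ge0$, and $z_i=0$ wherever $w_i>0$. □

For a Minkowski matrix, the response at any load is thus found from one linear complementarity problem (LCP), in polynomial time (Ref. 6). To see how (1) and (2) can separate, take

$$M=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad q=\begin{bmatrix}1\\11\end{bmatrix},\qquad p=\begin{bmatrix}-1\\-4\end{bmatrix}.$$

The two solutions agree until $\lambda=3$, where $z=(1,0)$. Then $z_2$ begins to grow and relieves the first mode. In (1), $z_1=(9-2\lambda)/3$ decreases to zero. In (2), $z_1$ stays at $1$ and $w_1=\lambda-3$ becomes positive. This is called local unloading.

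The isotonicity theorems tell us when (1) can replace (2). They leave open whether some other efficient method finds the response when it cannot, at least for matrices that are almost Minkowski. This paper gives a negative answer, for rational data written in binary.

* Fix a rational $\varepsilon\in(0,1/3]$. Suppose that $M$ has exactly one positive off-diagonal entry and that all absolute row and column sums of $M-I$ are at most $\varepsilon$. Deciding whether $z_n(1)>0$ is EXPTIME-complete (Theorem 4.1). In particular, no polynomial-time algorithm exists, and this conclusion needs no unproved hypothesis.
* Suppose that $M$ is symmetric positive definite, as in associated plasticity with hardening, that it has exactly one positive entry above the diagonal, and that $q>0$. Distinguishing $z_n(1)=0$ from $z_n(1)\ge1$ is PSPACE-complete (Theorem 5.1).

In both classes (2) has a unique solution. If the exceptional entries are forbidden, both classes consist of Minkowski matrices. The number of positive entries is therefore the least possible.

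Problem (2) is the Skorokhod problem in an orthant (Ref. 7) with linear input. For symmetric positive definite $M$, it is also a sweeping process (Ref. 8). The closest earlier result is that of Gamarnik and Katz (Ref. 9), who proved that stability of its trajectories on an unbounded interval is undecidable for completely-S matrices. Their matrices have many positive entries and are not P-matrices. Exponentially long paths are known for the related gravitational method (Ref. 10), and PSPACE-completeness is known for the paths of some simplex pivoting rules (Ref. 11).

Section 4 borrows three ideas: the use of a clock to drive registers (Ref. 9), the base-4 coding of a tape (Ref. 12), and the use of exponentially many iterations of a piecewise linear map to obtain EXPTIME-hardness (Ref. 13). Our way of removing positive entries there is akin to the offset that removes subtraction in Ref. 13.

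The symmetric case needs a different construction. A long oscillation uses the positive pair at many scales, and by symmetry each variable that acts on the pair is disturbed by it. Section 5 builds cells that take turns in using the pair.

## 2. Additional Definitions and Notation

From now on we write $t$ for $\lambda$, call it time, and let it range over $[0,T]$. A prime denotes the derivative in $t$. The vector of ones is $e$, and $x_+$ and $|x|$ are taken coordinatewise. For a matrix, $\|A\|$ is the largest absolute row or column sum. For a function, $\|F\|$ is the supremum of the absolute value over all times and coordinates. A Z-matrix has no positive off-diagonal entry. A rational number is *short* if its bit length is polynomial in the size of the input under discussion.

For a continuous function $F$, put

$$R(F)(t)=\max\{0,\ \max_{0\le\tau\le t}F(\tau)\},$$

coordinatewise if $F$ is a vector. Clearly $\|R(F)-R(G)\|\le\|F-G\|$. We use Skorokhod's lemma (see Ref. 7): if $F$ is scalar and $F(0)\le0$, then $R(F)$ is the only continuous nondecreasing $y$ with $y(0)=0$ and $y\ge F$ that is constant on every interval on which $y>F$.

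**Definition 2.1.** Let $x$ be a continuous vector function with $x(0)=0$. A *program* with input $x$ is a list of functions $y_1,\dots,y_N$ defined by

$$y=R(a+tb+Bx+Ay),$$

where $a\le0$ and $A$ is strictly lower triangular. The input may be absent. The program is *monotone* if $A\ge0$ and $B\ge0$.

**Remark 2.1.** A program without input is the solution of $\mathrm{IP}(-a,-b,I-A)$. If an error of norm at most $\delta$ is added to the argument of each line of a program, then $y$ changes by at most $(1+\|A\|)^N\delta$.

**Remark 2.2.** If $D$ is a positive diagonal matrix, then $z$ solves $\mathrm{IP}(q,p,M)$ iff $Dz$ solves $\mathrm{IP}(Dq,Dp,DMD^{-1})$. Replacing $p$ by $Tp$ changes the time interval to $[0,1]$.

## 3. Uniqueness and Upper Bounds

The first two lemmas are standard estimates (Refs. 7 and 14).

**Lemma 3.1.** Let $\|M-I\|\le1/3$. Let $z$ and $\tilde z$ satisfy (2) with $q+tp$ replaced by continuous functions $F$ and $\tilde F$, respectively. Then $\|z-\tilde z\|\le\frac32\|F-\tilde F\|$.

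*Proof.* Skorokhod's lemma gives $z=R(-F-(M-I)z)$, and likewise for $\tilde z$. Hence $\|z-\tilde z\|\le\|F-\tilde F\|+\frac13\|z-\tilde z\|$. □

**Lemma 3.2.** Let $M$ be symmetric and let $z$ solve $\mathrm{IP}(q,p,M)$. Let $\tilde z$ be continuous and nondecreasing with $\tilde z(0)=0$, and put $\tilde w=M\tilde z+q+tp$. Suppose, for some $\delta\ge0$, that $\tilde w\ge-\delta e$ and that $\tilde z_i$ is constant on every interval on which $\tilde w_i>\delta$. Then, at every time,

$$\tfrac12(z-\tilde z)^TM(z-\tilde z)\le\delta\,e^T(z+\tilde z).$$

*Proof.* The left side equals $\int(w-\tilde w)^T(dz-d\tilde z)$. We have $\int w^Tdz=0$ and $\int w^Td\tilde z\ge0$. Also $\int\tilde w^Tdz\ge-\delta e^Tz$ and $\int\tilde w^Td\tilde z\le\delta e^T\tilde z$. □

**Theorem 3.1.** Suppose that $\|M-I\|\le1/3$ or that $M$ is symmetric positive definite. Then $\mathrm{IP}(q,p,M)$ has a unique solution. It is piecewise linear with at most $2^n$ pieces. For rational data its slopes are short, and $z(1)$ can be computed exactly in exponential time.

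*Proof.* Uniqueness follows from Lemmas 3.1 and 3.2. In both cases $M$ is a P-matrix, so the algorithm in the Appendix is well defined, and each piece that it produces satisfies (2).

A slope $y$ is determined by its support $S$, since $y_S=-(M_{SS})^{-1}p_S$. It suffices to show that no slope is repeated. Let $y$ and $\bar y$ be consecutive slopes, and let $J$ be the index set used for $\bar y$. Then $J$ contains the support of $y$ and an index $i$ with $(p+My)_i<0$. Hence $d=\bar y-y\ne0$.

In the symmetric case, $\bar y$ is the unique minimizer of $\frac12x^TMx+p^Tx$ over the vectors $x\ge0$ supported in $J$. This function therefore strictly decreases from slope to slope.

In the other case, $d_i<0$ implies $y_i>0$. Then $(Md)_i\ge0$, and so $|d_i|\le|((M-I)d)_i|$. The absolute values of the negative coordinates of $d$ thus sum to at most $\frac13e^T|d|$, and $e^T\bar y>e^Ty$.

Finally, each iteration applies to $(t,z)$ an affine map with short coefficients. The bit lengths grow at most linearly with the number of iterations. □

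**Theorem 3.2.** For rational data with $M$ symmetric positive definite, $z(1)$ can be computed within $2^{-k}$ in space polynomial in $k$ and the input size.

*Proof.* We use Moreau's time-stepping scheme (Ref. 8) with rounding. Let $\eta=2^{-N}$ and $z^0=0$. Given $z^l$, put $r=Mz^l+q+(l+1)\eta p$. Solve the LCP

$$y\ge0,\qquad r+My\ge0,\qquad y^T(r+My)=0$$

by trying all supports. Round $y$ down to multiples of $\eta$ and add it to $z^l$ to obtain $z^{l+1}$.

In the following estimates the implied constants are short and do not depend on $l$ or $\eta$. The vector $w^{l+1}=Mz^{l+1}+q+(l+1)\eta p$ is at least $-O(\eta)$. It is at most $O(\eta)$ in the coordinates that moved. Hence $r\ge-O(\eta)$ at every step, and $y^TMy=-y^Tr$ gives $y=O(\eta)$.

The linear interpolant of the $z^l$ is therefore $O(1)$, and it satisfies Lemma 3.2 with $\delta=O(\eta)$. Its error is $O(\sqrt\eta)$. A polynomial $N$ suffices, and only $l$ and $z^l$ need be stored. □

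**Lemma 3.3.** Let $M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}$ with $M_{22}$ nonsingular. Let $z$ be a piecewise linear solution of $\mathrm{IP}(q,p,M_{11}-M_{12}M_{22}^{-1}M_{21})$, and let $L$ bound the slopes of $M_{22}^{-1}M_{21}z$. Then

$$(z,\ Lte-M_{22}^{-1}M_{21}z)$$

solves $\mathrm{IP}\big((q,0),\,(p-LM_{12}e,\,-LM_{22}e),\,M\big)$.

*Proof.* The new coordinates are nondecreasing. Substitution shows that their slacks vanish and that the old slacks are unchanged. □

## 4. One Positive Entry

For $0\le a<b\le\Pi$, let $H^\Pi_{a,b}(t)$ be the measure of $\{\tau\in[0,t]:\tau\bmod\Pi\in[a,b]\}$.

**Lemma 4.1.** Let $T=12\cdot2^m$. In time polynomial in $m$, one can construct a program without input such that each $H^{12}_{r,r+1}$, $r=0,\dots,11$, is a linear combination of $t$ and its lines on $[0,T]$.

*Proof.* Suppose that $H^\Pi_{a,b}$ has been obtained, with $b-a<\Pi$, and let $a<c<b$. Put

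$$\kappa=\frac{c-a}{\Pi-b+c}\in(0,1),\qquad F=H^\Pi_{a,b}-(c-a)-\kappa(t-c).$$

Then $F\le0$ on $[0,c]$ and $F(c)=0$. The slope of $F$ is $1-\kappa$ on $[a,b]$ modulo $\Pi$, and is $-\kappa$ elsewhere. Also $F((k+1)\Pi+c)=F(k\Pi+b)$ for all $k\ge0$. Hence $R(F)=(1-\kappa)H^\Pi_{c,b}$. Subtraction gives $H^\Pi_{a,c}$.

Start with $H^T_{T/2,T}=R(t-T/2)$. The identities

$$H^\Pi_{0,\Pi/2}=t-H^\Pi_{\Pi/2,\Pi},\qquad H^{\Pi/2}_{\Pi/4,\Pi/2}=H^\Pi_{\Pi/4,\Pi/2}+H^\Pi_{3\Pi/4,\Pi}$$

halve the period at the cost of two lines. After $m$ halvings, split the two halves of the period into unit intervals. □

**Lemma 4.2.** Consider a one-tape Turing machine with alphabet $\{0,1\}$ and blank $0$. Its configurations can be coded by vectors $x$, which include an indicator of each state, so that one step is

$$x\mapsto(W_0(W_2(W_1x)_+)_+)_+$$

for fixed rational matrices $W_0,W_1,W_2$. The codes and the two intermediate vectors have coordinates in $[0,2]$, and the code of an initial configuration is short.

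*Proof.* As in Ref. 12, code a half-tape $a_1a_2\dots$ by $r=\sum_i(2a_i+1)4^{-i}\in[1/3,1]$. Then

$$a_1=(4r-2)_+-(4r-3)_+.$$

Removing or prefixing a known symbol is an affine operation on $r$. Let $x$ consist of the constant $1$, the state indicators, and the two half-tapes. The right half-tape begins at the scanned cell.

The first layer copies $x$ and computes the four positive parts that give the two leading symbols. For each triple consisting of a state and two leading symbols, the number $\nu$ of its disagreements with the current configuration is now a linear function.

For such a triple, the new half-tapes are affine functions $A_1,A_2$ of the old ones. Let $K$ bound all these functions on $[0,1]^2$. The second layer copies the constant and computes $(1-\nu)_+$, $(A_1-K\nu)_+$ and $(A_2-K\nu)_+$ for each triple. These vanish for all triples but the correct one. The third layer forms the next code by summation. □

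**Lemma 4.3.** Given $m$ and a non-accepting initial configuration, one can construct in polynomial time an instance $\mathrm{IP}(q,p,\hat M)$ in which $z_n(T)>0$ iff the machine enters its accepting state within $2^m$ steps. The matrix $\hat M$ has unit diagonal. Its other entries can be made smaller in absolute value than any given short positive number, without changing $n$.

*Proof.* Take the program of Lemma 4.1 and add three vectors of variables $z^l$, with $l$ read modulo 3. Define

$$x^l=z^l+x^l(0)-G_l(t)e,\qquad w^l=x^l-\kappa W_lx^{l-1}+P_l(t)e.$$

Here $x^0(0)$ is half the initial code, $x^1(0)=x^2(0)=0$, and $\kappa\in(0,1]$ is any number with $\kappa\|W_l\|\le1/2$ for all $l$.

The scalar functions start at $G_l(0)=0$ and $P_l(0)=1$. On $[4k,4k+4]$, with $l=k\bmod3$, they change linearly during four unit phases:

1. $P_{l+1}$ falls to $0$.
2. $P_{l+1}$ returns to $1$.
3. $P_l$ falls to $0$, and $G_l$ increases by $1$.
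4. $P_l$ returns to $1$.

Otherwise they are constant. Their slopes have period 12, so Lemma 4.1 supplies them.

Suppose that at time $4k$ we have $x^l=\xi$ with $0\le\xi\le e$, and that the other two vectors vanish. In phase 1 let

$$x^{l+1}=(\kappa W_{l+1}\xi-P_{l+1}e)_+ .$$

In phase 3, at time $\tau\in[0,1]$ after its start, let

$$x^l=\max\{\xi-\tau e,\ (\tau-1)e\}.$$

Keep the three vectors constant otherwise. In both formulas $z$ is nondecreasing, the slack is nonnegative, and a coordinate of $z$ increases only while its slack is zero. For phase 3, this uses $x^{l-1}=0$. Phases 2 and 4 only increase slacks. A vector whose function $P$ equals $1$ has slacks at least $1/2$. Thus (2) holds.

At time $4k+4$ we have $x^{l+1}=(\kappa W_{l+1}\xi)_+$, and the other two vectors vanish. By positive homogeneity, $x^0(12k)$ is $\kappa^{3k}/2$ times the code after $k$ steps.

Add a last variable $z_n=R(x^0_{\rm acc})$, where acc indexes the accepting state. The formulas show that $x^0_{\rm acc}$ is positive at some time iff that state is reached within $2^m$ steps. All initial slacks are nonnegative, so $q\ge0$.

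If the program has $N$ lines, scale its $i$th line by $\delta^i$, all the $z^l$ by $\delta^{N+1}$, and $z_n$ by $\delta^{N+2}$, as in Remark 2.2. Every off-diagonal entry then has a factor $\kappa$ or $\delta$. Take both small. The solution just described is the only one, by Theorem 3.1. □

**Theorem 4.1.** Fix a rational $\varepsilon\in(0,1/3]$. Consider rational instances $\mathrm{IP}(q,p,M)$ in which $q\ge0$, $\|M-I\|\le\varepsilon$, and exactly one off-diagonal entry of $M$ is positive. Deciding whether $z_n(1)>0$ is EXPTIME-complete.

*Proof.* Membership follows from Theorem 3.1.

Each language in EXPTIME, with its inputs suitably coded, has a machine as in Lemma 4.2 that enters the accepting state within $2^m$ steps exactly on the members of the language, where $m$ is polynomial in the input length. We let the machine idle instead of halting. Apply Lemma 4.3. Let $n$ be the resulting order, put $\gamma=\varepsilon/(4n)$, and make the off-diagonal entries of $\hat M$ at most $\gamma^3$ in absolute value. Define

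$$M=\begin{bmatrix}\hat M-\gamma^3ee^T&0&-\gamma e\\-\gamma e^T&1&0\\0&\gamma&1\end{bmatrix}.$$

Then $\|M-I\|\le\varepsilon$, and the entry $\gamma$ in the last row is the only positive off-diagonal entry. The Schur complement of the trailing $2\times2$ block is $\hat M$.

Lemma 3.3, with a short $L$ from Theorem 3.1, gives an instance with matrix $M$ whose unique solution extends the old one. Renumber the variables so that the old $z_n$ comes last, and rescale time. □

By the time hierarchy theorem, this problem has no polynomial-time algorithm.

## 5. One Symmetric Pair of Positive Entries

We first build clocks with a matrix $Z-gg^T$, where $Z$ is a symmetric Z-matrix. We then evaluate a quantified Boolean formula by a monotone program driven by these clocks. Finally, we produce the term $-gg^T$, up to a small error, from one positive pair.

**Definition 5.1.** Let $\alpha>0$ be small, $3/2\le s\le4$, and $\Delta_0>0$. Put $a=s(1+2\alpha)$ and $b=s(1-6\alpha)$. A *cell* with input $X(t)$, where $X(0)=0$, has variables $\zeta=(f,h,u,v)$ that obey (2) with the following slacks, in which $\hat h=h-t/\alpha$:

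$$\begin{aligned}
\omega_f&=t+f-\alpha\hat h-X,\\
\omega_h&=-f+\hat h-\alpha(u+v)+(1+2\alpha)X,\\
\omega_u&=\Delta_0-at-\hat h+u-\tfrac32X,\\
\omega_v&=\Delta_0-bt-\hat h+v-\tfrac12X.
\end{aligned}\tag{3}$$

Its *output* is

$$Y=f-\alpha(1+2\alpha)\hat h+\tfrac12\alpha^2(3u+v).$$

Write (3) as $\omega=\omega(0)+t\pi+E\zeta-cX$, and put $D=\mathrm{diag}(1,\sqrt\alpha,\alpha,\alpha)$. Then $DED^{-1}$ is symmetric, has unit diagonal, and has off-diagonal entries $0$ or $-\sqrt\alpha$. By Lemma 3.1, the input determines $\zeta$ uniquely. Note also that $Y=c^TD^2\zeta+(1+2\alpha)t$.

Until the end of Lemma 5.2, the constants in $O(\cdot)$ are absolute, and $C$ is a sufficiently large absolute integer constant.

On a linear piece, the *state* of the cell is the set $S$ of increasing variables. Since $\omega_S=0$ there, we have $\zeta_S'=(E_{SS})^{-1}(c_SX'-\pi_S)$. The matrices $(E_{SS})^{-1}$ are bounded as $\alpha\to0$. Hence all slopes are affine in $X'$, with bounded coefficients of $X'$. In particular,

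$$Y'=\rho_S+\kappa_SX',\qquad|\rho_S|\le C/\alpha,\quad|\kappa_S|\le C. \tag{4}$$

For $X'=0$, equations (3) give the following slopes.

| State | Variables | Slacks | $\rho_S$ |
|---|---|---|---|
| arming, $S=\emptyset$ | $\hat h'=-1/\alpha$ | $\omega_f'=2$, $\omega_h'=-1/\alpha$, $\omega_u'=1/\alpha-a$, $\omega_v'=1/\alpha-b$ | $1+2\alpha$ |
| waiting, $S=\{h\}$ | $\hat h'=0$ | $\omega_f'=1$, $\omega_u'=-a$, $\omega_v'=-b$ | $0$ |
| firing, $S=\{h,u\}$ | $u'=a/(1-\alpha)$, $\hat h'=\alpha u'$ | $\omega_f'=1-\alpha^2u'$, $\omega_v'=-b-\alpha u'$ | $\frac12\alpha^2(1-4\alpha)u'$ |
| resting, $S=\{h,u,v\}$ | $u'=s(1+4\alpha)$, $v'=s(1-4\alpha)$, $\hat h'=2\alpha s$ | $\omega_f'=1-2\alpha^2s$ | $0$ |

A cell is *quiet* when it is waiting or resting, and *busy* in every other state. We shall use two facts from the table: $\rho_S$ is exactly zero in both quiet states, and $\rho_S\ge\alpha^2/2$ in the arming and firing states.

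**Definition 5.2.** A *schedule* consists of numbers $s\in[3/2,4]$ and $\Delta_0$, and times $0=t_0<\dots<t_N<t_{N+1}=T$. With $\Delta_k=t_k-t_{k-1}$ for $k\ge1$, we require that $1/3\le\Delta_k\le T$ for all $k$, and that

$$\Delta_k/s\le\Delta_{k+1}-1/6\qquad(0\le k\le N).$$

The *ideal clock* of the schedule is the continuous function $\bar y$ with $\bar y(0)=0$ that is constant on each $[t_k,t_k+\Delta_k/4]$ and has slope $4$ elsewhere.

**Lemma 5.1.** Take a schedule and a cell with the same $s$ and $\Delta_0$. Let $T\ge2$ and $\alpha T\le\theta\le C^{-2}$. For $1\le k\le N$, let $I_k\subseteq[t_k-\theta,t_k+\theta]$ be an interval of length at most $\theta\alpha$. Let $X$ be piecewise linear. Suppose that on each $I_k$ we have $X'\ge\alpha^{-2}$ and $X$ increases by at least $3T$, and that $|X'|\le\alpha^2$ elsewhere. Then:

(a) The busy times form disjoint intervals with lengths in $[\alpha/4,C\alpha T]$. For each $1\le k\le N$, one of them contains $I_k$ and lies within $C\theta$ of $t_k$. For each $0\le k\le N$, one lies within $C\theta$ of $t_k+\Delta_k/s$. There are no others. Outside the $I_k$, a busy cell is arming or firing.

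(b) $\|R(\hat h+4t-\Delta_0)-\bar y\|\le C\theta T$.

*Proof.* By uniqueness, it suffices to exhibit a solution. Outside the $I_k$, the slopes in the table are correct up to $O(\alpha^2)$. Suppose that the cell is resting when $I_k$ begins, with $\omega_f=\Delta_k+O(\theta)$.

*During $I_k$.* The variable $h$ stops. The slacks $\omega_u$ and $\omega_v$ remain zero, with

$$u'=a-1/\alpha+\tfrac32X'>0,\qquad v'=b-1/\alpha+\tfrac12X'>0.$$

Substitution in (3) gives

$$\omega_f'=2+f'-X',\qquad\omega_h'=X'-f'-1/\alpha+2-\alpha(a+b).$$

At first $f'=0$, so $\omega_f$ decreases and $\omega_h$ increases. Since $X$ gains at least $3T$, the slack $\omega_f$ reaches zero. From then on $f'=X'-2>0$.

Throughout $I_k$, the slope of $\omega_f+\omega_h$ is $-1/\alpha+4-\alpha(a+b)$, however large $X'$ may be. This sum therefore changes by only $O(\theta)$. Hence $\omega_h$ remains positive, and at the end of $I_k$

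$$(\omega_f,\omega_h,\omega_u,\omega_v)=(0,\ \Delta_k+O(\theta),\ 0,\ 0).$$

*Arming.* This state follows, and lasts until $\omega_h=0$. Its duration is $\alpha(\Delta_k+O(\theta))$. At its end, $\omega_u=\Delta_k+O(\theta)$ and $\omega_f=O(\theta)$.

*Waiting.* During arming and waiting, $\omega_v-\omega_u$ starts at zero and has slope $8\alpha s+X'>0$. Thus $\omega_u$ vanishes first, after a wait of $\Delta_k/s+O(\theta)$. At that moment $\omega_v=8\alpha(\Delta_k+O(\theta))$.

*Firing and resting.* Firing lasts until $\omega_v=0$, for a time $8\alpha(\Delta_k+O(\theta))/s$. By Definition 5.2, it ends before $I_{k+1}$ begins, or before $T$ if $k=N$. The cell then rests.

After arming, $\omega_f$ has slope $1+O(\alpha^2)$. It therefore equals $\Delta_{k+1}+O(\theta)$ when $I_{k+1}$ begins. The errors do not accumulate, because $\omega_f$ is exactly zero at the end of $I_k$. At time $0$ we have $\omega=(0,0,\Delta_0,\Delta_0)$, so the same description applies from the waiting state onward. Induction on $k$ proves (a).

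During $I_k$ and the arming that follows it, $\hat h$ has slope $-1/\alpha$ and loses $\Delta_k+O(\theta)$. At all other times $\hat h'=O(\alpha)$. Since $N\le3T$, between the $k$th and the next of these descents we have

$$\hat h+4t-\Delta_0=4t-\Delta_0-t_k+O(\theta T).$$

The left side decreases during each descent, and the $k$th descent lies within $O(\theta)$ of $t_k$. The positive part of the running supremum of the function that equals $4t-\Delta_0-t_k$ on $(t_k,t_{k+1})$ is $\bar y$. This proves (b). □

Now let $T=2^m$ with $m\ge1$. We use $m+2$ schedules, whose times are the points of the following sets in $[0,T]$.

| $j$ | Times | $\Delta_0$ | $s$ |
|---|---|---|---|
| $0,\dots,m-1$ | $2^{m-j}\mathbb Z$ | $2^{m-j}$ | $2$ |
| $m$ | $\mathbb Z$ | $1$ | $3/2$ |
| $m+1$ | $\mathbb Z\cup(\mathbb Z+2/3)$ | $1/3$ | $4$ |

For $j\le m$, the times of schedule $j+1$ are the times $t_k$ and $t_k+\Delta_k/s$ of schedule $j$. Let $\bar y_j$ be the ideal clock of schedule $j$.

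**Lemma 5.2.** Given $m$ and a rational $\xi>0$, one can construct, in time polynomial in $m$ and the length of $\xi$, an instance $\mathrm{IP}(q^0,p^0,M^0)$ with the following properties.

(a) $M^0=Z^0-gg^T$, where $Z^0$ is a symmetric Z-matrix, and $\|M^0-I\|\le1/10$.

(b) Each $\bar y_j$ is within $\xi$ of a one-line monotone program, with short coefficients, whose input is the solution $z$.

*Proof.* Choose a short $\theta>0$ with $C^{m+2}\theta T\le\min\{\xi,C^{-2}\}$. Put

$$\theta_j=C^j\theta,\qquad\alpha_j=\big(\theta/(CT)\big)^{2(m+2-j)},\qquad\mu=\alpha_0^6 .$$

Then $\alpha_0$ is the smallest $\alpha_j$, we have $\alpha_jT\le\theta_j\le C^{-2}$, and $C(m+2)\alpha_0\le1/100$. Take one cell for each schedule, with parameter $\alpha_j$. Couple the cells by

$$\Gamma=\sum_{i=0}^{m+1}\mu^{2i+1}Y_i,\qquad X_j=\mu^{-2j}\Gamma.$$

Scale the variables and slacks of cell $j$ by $\mu^{2j+1/2}D_j$, which is a rational matrix. Let $g$ have the blocks $\sqrt\mu\,D_jc_j$. Then $\Gamma$ is $g^Tz$ plus a multiple of $t$, and the matrix of the whole system is

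$$M^0=\mathrm{diag}(D_jE_jD_j^{-1})-gg^T .$$

This proves (a). By Theorem 3.1 the system has a unique solution, which is piecewise linear.

If cell $i$ is in state $S_i$, then (4) gives

$$\Big(1-\mu\sum_i\kappa_{S_i}\Big)\Gamma'=\sum_i\mu^{2i+1}\rho_{S_i}. \tag{5}$$

The factor on the left lies in $[1/2,2]$. We prove by induction on $j$ that Lemma 5.1 applies to cell $j$, with $\theta_j$ in place of $\theta$.

At a time when all cells $i<j$ are quiet, their terms on the right of (5) vanish. Hence

$$|X_j'|\le2\mu(m+2)C/\alpha_0\le\alpha_j^2 .$$

This settles $j=0$, whose schedule has $N=0$.

At any other time, let $i<j$ be the first busy cell. The same estimate gives $|X_i'|\le\alpha_i^2$, so cell $i$ is arming or firing. Its term dominates the right side of (5), and $\Gamma'\ge\mu^{2i+1}\alpha_0^2/8$. Thus

$$X_j'\ge\alpha_0^2/(8\mu)\ge\alpha_0^{-3}.$$

By the induction hypothesis, cell $j-1$ is busy whenever an earlier cell is busy. The second alternative therefore holds exactly on the busy intervals of cell $j-1$. By Lemma 5.1(a), there is one such interval within $\theta_j$ of each interior time of schedule $j$, and there are no others. Their lengths lie between $\alpha_0/4$ and $C\alpha_{j-1}T\le\theta_j\alpha_j$. On each of them $X_j$ gains at least $\alpha_0^{-2}/4\ge3T$. This completes the induction.

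Part (b) follows from Lemma 5.1(b), since the variable $h$ of each cell is a positive multiple of a coordinate of $z$. □

We next compute with the ideal clocks. A *signal* is an affine function of $t$ plus a nonnegative combination of the $\bar y_j$ and the lines of a monotone program with input $(\bar y_j)$.

**Lemma 5.3.** Let $\mathcal A$ be $\mathbb Z+2/3$ or $2^j\mathbb Z$, where $0\le j\le m$. Let $F$ be a signal, with $F(0)\le0$ if $0\in\mathcal A$. One more line gives a signal $G$ such that

$$G(t)=\max\big(\{0\}\cup\{F(\tau):\tau\in\mathcal A\cap[0,t]\}\big)\qquad\text{for all }t\in\tfrac13\mathbb Z\cap[0,T].$$

*Proof.* Let $P=\bar y_{m+1}-3t-1/3$ in the first case and $P=\bar y_{m-j}-3t$ in the second. The slopes of $P$ are $-3$ and $1$. In the first case, $P$ has period $1$, and its values at the breakpoints $0,\frac1{12},\frac23,\frac56$ are $-\frac13,-\frac7{12},0,-\frac12$. In the second, $P$ falls from zero during the first quarter of each period and then returns to zero. In both cases $P=0$ on $\mathcal A\cap[0,T]$, and $P(t)\le-\mathrm{dist}(t,\mathcal A)$.

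Let $L$ be at least $3\|F\|$ and at least the Lipschitz constant of $F$. Put $G=R(F+LP)$. Given $\sigma\in[0,t]$, let $\tau\in\mathcal A$ be nearest to $\sigma$. If $\tau\in[0,t]$, then $F(\sigma)+LP(\sigma)\le F(\tau)$, with equality when $\sigma=\tau$. Otherwise $|\sigma-\tau|\ge1/3$, and $F(\sigma)+LP(\sigma)\le0$. The formula follows. Also $F(0)+LP(0)\le0$, as Definition 2.1 requires. □

**Lemma 5.4.** Let $\Psi=Q_{m-1}x_{m-1}\cdots Q_0x_0\,\varphi$ be a quantified Boolean formula, where $\varphi$ is a conjunction of clauses, each on three distinct variables. One can construct in polynomial time a monotone program with input $(\bar y_j)$ whose last line has value $1$ at $T$ if $\Psi$ is true, and value $0$ otherwise.

*Proof.* Call a sequence $F[k]$, $0\le k<2^m$, *available* if some signal takes the value $F[k]$ at time $k+2/3$ for every $k$. Affine functions of $k$ are available. So are nonnegative combinations of available sequences. Lemma 5.3 gives two more operations.

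(i) If $F$ is available, so is $F^*[k]=\max\{0,F[0],\dots,F[k]\}$. For this, apply the lemma with $\mathbb Z+2/3$.

(ii) If $F$ is available, nonnegative and nondecreasing, then $F[2^j\lfloor k/2^j\rfloor-1]$ is available, where $F[-1]=0$. For this, apply the lemma with $\mathbb Z+2/3$ and then with $2^j\mathbb Z$.

*Digits.* Put $n_j[k]=\lfloor k/2^j\rfloor$. Operation (ii), applied to $k+1$, makes $n_j$ available. Applied to $n_{j+1}+1$, it gives $\lceil n_j/2\rceil$. Since $-n_0=-k$ and

$$-n_{j+1}=\lceil n_j/2\rceil-n_j,$$

every $-n_j$ is available too. Hence all affine functions of the binary digits $x_j=n_j-2n_{j+1}$ of $k$ are available, whatever the signs of their coefficients. We regard $k$ as a truth assignment.

*Clauses.* The three variables of a clause divide the assignments into eight classes. For a class $\mathcal S$, let $\nu[k]$ count the digits, among these three, in which $k$ disagrees with $\mathcal S$. Let $r[k]$ be the integer formed by the other digits of $k$, in their order. Both are affine in the digits, and

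$$N_{\mathcal S}=(1+r-2^m\nu)^*$$

counts the members of $\mathcal S$ that are at most $k$. Operation (ii) with $j=0$ gives $N_{\mathcal S}[k-1]$. The negative of the indicator of $\mathcal S$ is

$$N_{\mathcal S}[k-1]+\sum_{\mathcal S'\ne\mathcal S}N_{\mathcal S'}[k]-(k+1),$$

so it is available. Summing over the clauses, we obtain the sequence $V_0[k]$ equal to minus the number of clauses that $k$ falsifies.

*Quantifiers.* Put $J_j=\sum_{i<j}(1-x_i)$. We construct available sequences $V_j$ with the following property. Whenever $J_j[k]=0$, the value $V_j[k]$ is $0$ if $Q_{j-1}x_{j-1}\cdots Q_0x_0\,\varphi$ holds for the higher digits of $k$, and is at most $-1$ otherwise.

Given $V_j$, let $\beta$ bound $|V_j|$, and put $K=2\beta+1$ and $U=K(n_{j+1}+1)$. Define

$$V_{j+1}=\begin{cases}(V_j+U-KJ_j)^*-U,&Q_j=\exists,\\ V_j+(V_j+U-KJ_j-Kx_j)^*-U,&Q_j=\forall.\end{cases}$$

Let $J_{j+1}[k]=0$. In the first maximum, the terms with indices $k-2^j$ and $k$ are at least $U[k]-\beta$. All other terms, including $0$, are at most $U[k]+\beta-K<U[k]-\beta$. Hence $V_{j+1}[k]=\max\{V_j[k-2^j],V_j[k]\}$. In the second maximum only the index $k-2^j$ survives, so $V_{j+1}[k]=V_j[k-2^j]+V_j[k]$. In both cases the property is preserved.

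The last line applies (i) to $V_m+1-KJ_m$, with $K\ge\max|V_m|+1$. Its value at $T$ is as required.

There are polynomially many operations. Each multiplies our bounds on the values and slopes of the signals by at most $2^{\mathrm{poly}(|\Psi|)}$, for a fixed polynomial. All coefficients can therefore be chosen short. □

**Theorem 5.1.** Consider rational instances $\mathrm{IP}(q,p,M)$ in which $q>0$, $M$ is symmetric positive definite, and exactly one entry of $M$ above the diagonal is positive. Given the promise that $z_n(1)=0$ or $z_n(1)\ge1$, deciding which alternative holds is PSPACE-complete.

*Proof.* Membership follows from Theorem 3.2. For hardness we reduce from the truth of formulas $\Psi$ as in Lemma 5.4, which is PSPACE-complete (Ref. 15).

Say that an instance with a marked index $i$ has *margin* $\sigma>0$ if $z_i(T)\ge\sigma$ when $\Psi$ is true, and $w_i\ge\sigma$ on $[0,T]$ when $\Psi$ is false. In the second case $z_i(T)=0$.

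*Step 1. Actual clocks.* Let $y_{N-1}$ be the last line of the program in Lemma 5.4, and append $y_N=R(y_{N-1}-1/2)$. By Remark 2.1, there is a short $\xi$ such that errors of size $\xi$ in the clocks change these two lines by at most $1/16$. Apply Lemma 5.2 with this $\xi$, and place its one-line programs at the beginning of the list. We obtain a monotone program

$$y=R(a+tb+Bz+Ay),$$

where $z$ solves $\mathrm{IP}(q^0,p^0,M^0)$. We again write $N$ for its length.

*Step 2. A symmetric system.* Let $D=\mathrm{diag}(\delta,\dots,\delta^N)$, and define

$$M^1=\begin{bmatrix}M^0&-B^TD\\-DB&I-DAD^{-1}-D^{-1}A^TD\end{bmatrix},\qquad q^1=\begin{bmatrix}q^0\\-Da\end{bmatrix},\qquad p^1=\begin{bmatrix}p^0\\-Db\end{bmatrix}.$$

Extend $g$ by zeros. Since $A,B\ge0$, we have $M^1=Z-gg^T$ with $Z$ a symmetric Z-matrix. For small $\delta$, we have $\|M^1-I\|\le1/4$.

Write the solution as $(\tilde z,D\tilde y)$. The first block is the clock system with the additional forcing term $-B^TD^2\tilde y$. Lemma 3.1 gives

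$$\|\tilde z-z\|\le\tfrac32\delta^2\|B\|\,\|\tilde y\|.$$

The second block satisfies

$$\tilde y=R\big(a+tb+B\tilde z+A\tilde y+D^{-2}A^TD^2\tilde y\big),\qquad\|D^{-2}A^TD^2\|\le\delta^2\|A\|.$$

By Remark 2.1, $\|\tilde y-y\|\le K\delta^2\|\tilde y\|$ for a short $K$ independent of $\delta$. Since $\|y\|$ has a short bound, a short $\delta$ ensures $\|\tilde y-y\|\le1/16$.

Mark the last index. Its variable is $\delta^N\tilde y_N$, and its slack is $\delta^N(\tilde y_N-\tilde y_{N-1}+1/2)$. The instance thus has margin $\sigma=\delta^N/4$.

*Step 3. One positive pair.* For $0<\rho<1$, put

$$Q=\begin{bmatrix}1+\rho^2&1-\rho^2\\1-\rho^2&1+\rho^2\end{bmatrix},\qquad G=2\rho\,\big[\,g_+\ \ (-g)_+\,\big],\qquad M=\begin{bmatrix}Z&-G\\-G^T&Q\end{bmatrix}.$$

The only positive entry of $M$ above the diagonal is $1-\rho^2$. We have

$$Q^{-1}=\frac1{4\rho^2}\begin{bmatrix}1&-1\\-1&1\end{bmatrix}+\frac14\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$

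The Schur complement of $Q$ in $M$ is therefore

$$M^2=Z-GQ^{-1}G^T=M^1-\rho^2|g||g|^T.$$

Treat the difference between $M^2$ and $M^1$ as a forcing term in Lemma 3.1. For a sufficiently small short $\rho$, we get $\|M^2-I\|\le1/3$, and $\mathrm{IP}(q^1,p^1,M^2)$ has margin $\sigma/2$. Both $Q$ and $M^2$ are positive definite, and hence so is $M$. Lemma 3.3, with a short $L$, gives an instance $\mathrm{IP}(q,p,M)$ with $q\ge0$ and the same margin.

*Step 4. Positive $q$.* Replace $q$ by $q+\eta e$. The new solution satisfies the hypotheses of Lemma 3.2 with $\delta=\eta$. Its slopes have a short bound independent of $\eta$, because the possible slopes depend only on $M$ and $p$. A short $\eta>0$ therefore leaves a margin of $\sigma/4$.

Multiply $q$ and $p$ by $4/\sigma$, rescale time, and place the marked index last. Then $z_n(1)\ge1$ if $\Psi$ is true, and $z_n(1)=0$ otherwise. □

**Remark 5.1.** Both reductions use numbers whose magnitudes differ by exponential factors. In Theorem 5.1, the block $Q$ is nearly singular, so the matrix is not close to the identity. Without the promise, we have shown only that the symmetric problem is PSPACE-hard and belongs to EXPTIME.

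## Appendix

**Step-by-Step Algorithm for the Incremental Problem**

This is the usual event-by-event method of elastoplastic analysis. Theorem 3.1 bounds the number of its iterations.

Step 0. *Start.* Set $t=0$ and $z=0$.

Step 1. *Rates.* Put $w=Mz+q+tp$ and $J=\{i:w_i=0\}$. Find the unique $y\ge0$, supported in $J$, such that $r=p+My$ satisfies $r_J\ge0$ and $y^Tr=0$.

Step 2. *Next event.* Let $\tau$ be the least of $1-t$ and the ratios $-w_i/r_i$ with $r_i<0$.

Step 3. *Advance.* Replace $(t,z)$ by $(t+\tau,\,z+\tau y)$. Stop if $t=1$, and otherwise return to Step 1.
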